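# A Four-Sigma Law and Sensitivity to Lost Samples in Target-Free NormSim Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

NormSim₂-D (Wang et al., 2024) selects pretraining data without a target set. It scores each sample against the samples still in the pool, discards the lowest scorers, and repeats. Since the pool is its own target, the method can reward similarity that it has created itself. We ask how much similarity it creates from a pool with no structure, and whether it makes the same selection twice.

For $n=O(d^2)$ uniform embeddings in dimension $d$, we find the exact large-pool limit under every schedule. With small steps and a small retained fraction $\alpha$, the average score of the kept samples tends to exactly **four** standard deviations, although the pool contains subsets with arbitrarily large gain. When $n=o(d^2)$, extra steps never lower the objective. They do, however, destroy reproducibility. If two pools differ in a fraction $\epsilon$ of their samples, then with order $(\log\log(1/\epsilon))^3$ steps the two selections share at most a fraction $\alpha^c$, where $c>0$ does not depend on $\epsilon$.

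## 1 Introduction

Data filters for CLIP training often compare each candidate with a target set. When no such set is available, Wang et al. [1] propose NormSim₂-D, which uses the currently selected subset as the target and shrinks it gradually. They remark that smaller steps generally work better and that 500 steps suffice. They also report that dead URLs left them with about 110M of the 128M samples of DataComp-medium. Two groups running this method will therefore start from slightly different pools.

Existing theory does not cover this feedback. The guarantee in [1] assumes a fixed target, and Pareek, Oh and Du [2] analyze a single pass with a trained teacher. One step of NormSim₂-D ranks samples by the Coherence Pursuit score [3]. The iterated method is minimum-degree peeling on a weighted graph. Such peeling has known worst-case approximation ratios [4] and finds large planted cliques [5]. We know of no earlier determination of its output, or of its stability, on dense pure noise, even for independent edge weights.

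**Our Contributions.** We solve the isotropic model, in which all similarity in the output is due to selection.

- **A four-sigma law.** The standardized scores of the kept samples approach an explicit density on $(3,\infty)$ with mean $4$, whatever the limit of $n/d^2$ (Theorem 4.2).
- **The benefit of small steps.** For $n=o(d^2)$ we prove the step-size remark of [1] for the selection objective. At their retention ratio, refining 500 steps gains less than $0.011$ standard deviations (Theorem 4.3).
- **The cost of small steps.** The number of steps at which an $\epsilon$-perturbation of the pool becomes macroscopic lies between the orders $\log\log(1/\epsilon)$ and $(\log\log(1/\epsilon))^3$. Beyond it, and for small $\alpha$, the two selections are nearly disjoint (Theorem 4.4).

We reduce the algorithm to approximate message passing (AMP), in the spirit of [6], and use the state evolution and universality theorems of [7, 8]. Gaussian equivalence for quadratic features is known for spectra [9] and for AMP in quadratic sensing [10]. We verify the version needed here. Our comparison of schedules adapts the cut-and-diffuse bounds for branching Brownian motion with selection [11] and the stopping-time view of inverse first passage [12]. The link between square-root barriers and Hermite functions goes back to Breiman [13]. AMP with a fixed number of Lipschitz steps is known to be stable under small perturbations [14]. Theorem 4.4 shows that, for peeling, no stability bound is uniform in the step size.

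## 2 Problem Setup

**Pool.** The image embeddings $x_1,\dots,x_n$ are independent and uniform on the unit sphere of $\mathbb R^d$. Put $D=(d+2)(d-1)/2$. We let $n,d\to\infty$ with $n/D\to\gamma\in[0,\infty)$.

**NormSim₂-D.** A *schedule* is a fixed sequence $1=t_0>t_1>\dots>t_T=\alpha>0$. Start from $S_0=[n]$. The set $S_{j+1}$ consists of the $\lfloor t_{j+1}n\rfloor$ indices $i\in S_j$ with the largest values of $\sum_{k\in S_j}\langle x_i,x_k\rangle^2$. The implementation in [1] uses *equal steps*, $t_j=1-j(1-\alpha)/T$. Write $q_j=t_{j+1}/t_j$ and $q=\min_jq_j$.

**Scores and gain.** For $i\ne k$, the variable $\langle x_i,x_k\rangle^2$ has mean $1/d$ and standard deviation $\sigma_d=2\sqrt D/(d(d+2))$. Define
$$
W_{ik}=\frac{\langle x_i,x_k\rangle^2-1/d}{\sigma_d\sqrt n}\,\mathbf 1_{i\ne k},\qquad 
y_i(S)=\sqrt{\frac n{|S|}}\,(W\mathbf 1_S)_i,\qquad 
G(S)=\frac1{|S|}\sum_{i\in S}y_i(S).
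$$
Thus $y_i(S)$ is the score of sample $i$ against $S$, measured in standard deviations. For fixed $|S|$, the *gain* $G(S)$ is an increasing affine function of the selection objective $\|\sum_{i\in S}x_ix_i^\top\|_F^2$.

**Two pools.** To model lost samples, take two pools of size $n$ that share $\lfloor(1-\epsilon)n\rfloor$ samples, with all distinct samples independent. Run the same schedule on both. The *overlap* of the outputs is $|S_T\cap S'_T|/|S_T|$.

**Notation.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\bar\Phi=1-\Phi$ and $I(p)=\varphi(\Phi^{-1}(p))$. For random variables, $\|\cdot\|$ is the $L^2$ norm. If $\xi$ is standard normal and $\mathbb P(E)=p$, then rearrangement, Jensen's inequality and Hölder's inequality give
$$
\mathbb E[\xi\mathbf 1_E]\le I(p)\le\min\{p\sqrt{2\log(1/p)},\ 3^{1/4}p^{3/4}\}.\tag{1}
$$

## 3 A Gaussian Description of the Filter

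### 3.1 One Pool: A Killed Brownian Motion

Let $B_j$ be a standard Brownian motion evaluated at time $t_j$. Put $X_j=B_j/\sqrt{t_j}$ and $\mathcal F_j=\sigma(B_0,\dots,B_j)$. Then
$$
X_{j+1}=\sqrt{q_j}\,X_j+\sqrt{1-q_j}\,\zeta_j,\tag{2}
$$
where $\zeta_j$ is standard normal and independent of $\mathcal F_j$.

We define survival events recursively, starting with the sure event $A_0$. Let $L_j$ be the orthogonal projection of $\mathbf 1_{A_j}$ onto the span of $B_0,\dots,B_{j-1}$, so that $L_0=0$. Set
$$
Z_j=B_j+\sqrt\gamma\,L_j,\qquad A_{j+1}=A_j\cap\{Z_j>b_j\},
$$
where $b_j$ is the unique threshold giving $\mathbb P(A_{j+1})=t_{j+1}$.

The vector $Z$ is a nondegenerate Gaussian. Gaussian integration by parts gives
$$
L_j=\sum_{l<j}\beta_{jl}Z_l,\qquad \beta_{jl}=-\frac{\partial}{\partial b_l}\mathbb P(Z_m>b_m\text{ for all }m<j)\ge0,
$$
where the law of $Z$ is held fixed in the derivative. Hence
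$$
Z=MB,\quad L=KB,\qquad M=(\mathrm{Id}-\sqrt\gamma\beta)^{-1},\quad K=\beta M .
$$
Entrywise, $M=\mathrm{Id}+\sqrt\gamma K\ge\mathrm{Id}$ and $K\ge\beta\ge0$.

Every centered $\xi$ that is jointly Gaussian with $B$ satisfies $\mathbb E[\xi\mathbf 1_{A_j}]=\mathbb E[\xi L_j]$. Using (1), and then taking $\xi=B_j$, we get
$$
\|L_j\|\le I(t_j),\qquad\|L_j-L_l\|\le I(|t_j-t_l|),\qquad\sum_lK_{jl}=\sqrt{t_j}\,\mathbb E[X_j\mid A_j].\tag{3}
$$

### 3.2 Two Pools: Coupled Copies

Take a primed copy of this construction, with $(B,B')$ jointly Gaussian and
$$
\mathbb E[B_jB'_l]=(1-\epsilon)\,\mathbb P(A_j\cap A'_l).\tag{4}
$$
This is a recursive definition, since the right side involves only earlier coordinates. The resulting covariance is $1-\epsilon$ times a Gram matrix of indicators, plus $\epsilon$ times the covariance of two independent copies. It is therefore positive definite. By induction, exchanging the copies preserves the joint law.

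**Theorem 3.1 (Large-pool limit).** *Fix a schedule. The empirical law of $(y_i(S_T))_{i\in S_T}$ converges weakly, in probability, to the conditional law given $A_T$ of*
$$
X_T+\mathbb E[X_T\mid A_T]+\sqrt{\gamma/\alpha}\,L_T.\tag{5}
$$
*The gain and the overlap converge in probability to*
$$
G=2\,\mathbb E[X_T\mid A_T]+\sqrt\gamma\,\alpha^{-3/2}\|L_T\|^2,\qquad 
\omega=\frac{1-\epsilon}{\alpha}\,\mathbb P(A_T\cap A'_T).\tag{6}
$$

All proofs are in Appendix A.

## 4 Results

We answer three questions about the limits $G$ and $\omega$. **Q1:** How much gain does the method extract from noise? **Q2:** Do smaller steps increase it? **Q3:** Is the selection reproducible?

### 4.1 Baselines

A subset chosen without looking at the data has limiting gain $0$. Two other reference points are useful.

**Proposition 4.1.** *A single step has gain*
$$
G=2I(\alpha)/\sqrt\alpha+\sqrt\gamma\,I(\alpha)^2/\alpha^{3/2},
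$$
*which tends to $0$ as $\alpha\to0$. With probability tending to one, some subset of size $\lfloor\alpha n\rfloor$ has gain at least $I(p)/(\sqrt2\,p)-o(1)$, where $p=\alpha/(2-\alpha)$. This bound is asymptotic to $\sqrt{\log(1/\alpha)}$ as $\alpha\to0$.*

### 4.2 Main Results and Discussions

#### 4.2.1 The Four-Sigma Law (Q1)

**Theorem 4.2.** *Fix $\gamma\ge0$. Every schedule satisfies*
$$
G\le4+2\sqrt{\gamma\alpha}\,\log(1/\alpha).
$$
*Along any sequence of schedules with $\alpha\to0$ and $q\to1$, we have $G\to4$, and the score law (5) converges weakly to the density*
$$
(y-1)(y-3)\,e^{-(y-1)(y-3)/2},\qquad y>3.
$$

**More aggressive filtering eventually stops helping.** Iteration raises the limiting gain from $0$ to $4$. Yet it captures a vanishing share of the best possible gain.

To see where the constant comes from, use the time $\log(1/t)$. Then $X$ is an Ornstein–Uhlenbeck process that loses mass at rate one. The eigenfunction for that rate is $x^2-1$, so the barrier settles at $1$ and the survivors have mean $2$. Formula (6) doubles this, because each pairwise similarity enters two scores.

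#### 4.2.2 Refining the Schedule (Q2)

**Theorem 4.3.** *Let $\gamma=0$. Inserting steps into a schedule never decreases $G$. If the original schedule has $q\ge1/2$, the increase is at most*
$$
e(q)=4(1-q)+2I(1-q).
$$
*If also $\alpha<1/4$, then $4-6\sqrt\alpha-e(q)\le G\le4$.*

For $\alpha=2/3$ and 500 equal steps, the values used in [1], we have $1-q=1/1001$ and $e(q)<0.011$.

#### 4.2.3 Sensitivity to Lost Samples (Q3)

**Theorem 4.4.** *Fix $\gamma\ge0$ and $\alpha_0<1$. There is $c=c(\gamma,\alpha_0)>0$ with the following property. For each $\alpha\le\alpha_0$ there is $C_\alpha$ such that, for all $0<\epsilon\le1/20$ and $T$ equal steps,*

*(a) $\omega\ge1-C_\alpha T^2\epsilon^{2^{-T}}$;*

*(b) $\omega\le\alpha^c$ whenever $T\ge C_\alpha(\log\log(1/\epsilon))^3$.*

**The limits $\epsilon\to0$ and $T\to\infty$ do not commute.** Informally, a disagreement on a fraction $\eta$ of the samples moves the scores by $\sqrt\eta$, which produces a larger disagreement later. The main difficulty is to prove this amplification with constants that do not deteriorate as the steps shrink.

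**The results also hold for random graphs.** For fixed $p\in(0,1)$, the standardized adjacency matrix of $G(n,p)$ satisfies Lemma A.1 with $\gamma=0$. In its proof, [8, Theorem 2.4] replaces Steps 1 and 2. Our theorems thus describe batched minimum-degree removal. For example, in the limit of Theorem 4.2, the $N$ surviving vertices of $G(n,1/2)$ have average degree $N/2+(2+o(1))\sqrt N$ among themselves.

## 5 Conclusion and Limitation

On a pool with no structure, NormSim₂-D with small steps and small retention creates four standard deviations of apparent similarity. The same small steps make its output depend macroscopically on an arbitrarily small part of the pool.

These results concern a null model and the selection objective. Real CLIP embeddings are anisotropic, and we make no claim about downstream accuracy. We take $n\to\infty$ before $T\to\infty$, so removing one sample at a time is not covered. The constants in Theorem 4.4 are not optimized, and monotonicity under refinement remains open for $\gamma>0$.

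## References

[1] Y. Wang, Y. Chen, W. Yan, A. Fang, W. Zhou, K. Jamieson, S. S. Du. CLIPLoss and norm-based data selection methods for multimodal contrastive learning. NeurIPS, 2024.

[2] D. Pareek, S. Oh, S. S. Du. Understanding the gain from data filtering in multimodal contrastive learning. arXiv:2512.14230.

[3] M. Rahmani, G. Atia. Coherence pursuit: fast, simple, and robust principal component analysis. IEEE Trans. Signal Process., 2017.

[4] Y. Asahiro, K. Iwama, H. Tamaki, T. Tokuyama. Greedily finding a dense subgraph. J. Algorithms, 2000.

[5] U. Feige, D. Ron. Finding hidden cliques in linear time. AofA, 2010.

[6] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[7] Z. Fan. Approximate message passing algorithms for rotationally invariant matrices. Ann. Statist., 2022.

[8] T. Wang, X. Zhong, Z. Fan. Universality of approximate message passing algorithms and tensor networks. arXiv:2206.13037 (numbering of the June 2023 version).

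[9] Y. M. Lu, H.-T. Yau. An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings. arXiv:2205.06308.

[10] D. T. Nguyen, Y. M. Lu, S. Sen. Quantitative universality of approximate message passing for rank-one quadratic sensing. arXiv:2610.05327.

[11] A. De Masi, P. A. Ferrari, E. Presutti, N. Soprano-Loto. Hydrodynamics of the N-BBM process. In *Stochastic Dynamics Out of Equilibrium*, 2019.

[12] E. Ekström, S. Janson. The inverse first-passage problem and optimal stopping. Ann. Appl. Probab., 2016.

[13] L. Breiman. First exit times from a square root boundary. Fifth Berkeley Symposium, 1967.

[14] D. Gamarnik, A. Jagannath. The overlap gap property and approximate message passing algorithms for p-spin models. Ann. Probab., 2021.

[15] A. S. Bandeira, A. Maillard, S. Mendelson, E. Paquette. Fitting an ellipsoid to a quadratic number of random points. arXiv:2307.01181.

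## Appendix A. Detailed Proofs

### A.1 Proofs of Theorem 3.1 and Proposition 4.1

Take independent uniform embeddings, split deterministically into finitely many groups. Group $r$ has $(m_r+o(1))n$ members, with $m_r>0$. Define $W$ on all of them as in Section 2, still normalized by $\sqrt n$. Consider finitely many steps of
$$
u_{j,i}=f_j(r(i);z_{0,i},\dots,z_{j-1,i}),\qquad z_j=Wu_j-\sum_{l<j}K_{jl}u_l.\tag{7}
$$
Write $\langle F\rangle=\sum_rm_r\mathbb EF(r;Z)$, and define recursively
$$
\Delta_{jl}=\langle f_jf_l\rangle,\quad\beta_{jl}=\langle\partial_lf_j\rangle,\quad M=(\mathrm{Id}-\sqrt\gamma\beta)^{-1},\quad K=\beta M,\quad Z\sim N(0,M\Delta M^\top).\tag{8}
$$
Derivatives are distributional. We say that *state evolution holds* if, within each group, the empirical law of $(u_j,z_j)_j$ converges in probability, in Wasserstein-2 distance, to the law of $(f_j,Z_j)_j$.

We use two results from the literature.

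**Fact 1** ([15, Lemma 2.1]). For $n$ uniform embeddings let $\Theta_{ik}=\langle x_i,x_k\rangle^2$. With probability tending to one,
$$
\|\Theta-\mathbb E\Theta\|_{\rm op}\le C(1/d+\sqrt n/d+n/d^2).
$$
In our regime, $\|W\|_{\rm op}$ is therefore at most a constant with probability tending to one.

**Fact 2** ([7, Section 4] and [8, Lemma 2.12]). Let $H$ be an orthogonally invariant symmetric $n\times n$ matrix. Suppose its spectral law converges, with all moments, to a compactly supported law with free cumulants $\kappa_1=0,\ \kappa_2>0,\ \kappa_3,\dots$. Let $\widetilde W$ be symmetric with bounded operator norm. Suppose that, for every finite tree and all functions $h_v$ of the group label, the *tree sum*
$$
\frac1n\sum_{(i_v)}\ \prod_vh_v(r(i_v))\prod_{\text{edges }vw}\widetilde W_{i_vi_w}
$$
differs by $o(1)$ from the same sum for $H$. Then, for smooth bounded Lipschitz $f_j$, state evolution holds for $\widetilde W$ with
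$$
K=\sum_{a\ge1}\kappa_{a+1}\beta^a,\qquad\operatorname{Cov}Z=\sum_{a,b\ge0}\kappa_{a+b+2}\,\beta^a\Delta(\beta^\top)^b,
$$
provided this covariance is nonsingular. The cited statement uses almost sure convergence. The version in probability follows by passing to subsequences.

**Lemma A.1.** *Suppose $\Delta$ is nonsingular, and each $f_j(r;\cdot)$ is either zero or a possibly empty product of indicators $\mathbf 1\{z_l>b_l\}$. Then state evolution holds for (7)–(8).*

*Proof.* If $\lambda=\sum_r m_r$, replacing $(n,\gamma,z)$ by $(\lambda n,\lambda\gamma,z/\sqrt\lambda)$ preserves (7)–(8). So we may assume there are $n$ embeddings in total.

*Step 1: tree sums.* Write $x_i=g_i/|g_i|$ with $g_i$ standard Gaussian, and put
$$
\psi_i=(g_ig_i^\top-|g_i|^2\mathrm{Id}/d)/\sqrt2 .
$$
This vector is centered, with identity covariance on the $D$-dimensional space of traceless symmetric matrices. Let $\chi_i$ be independent standard Gaussians in that space. Define
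$$
\widetilde W_{ik}=\frac{\langle\psi_i,\psi_k\rangle\mathbf 1_{i\ne k}}{\sqrt{nD}},\qquad H_{ik}=\frac{\langle\chi_i,\chi_k\rangle-D\mathbf 1_{i=k}}{\sqrt{nD}}.
$$

Each pattern of equal indices in a tree sum gives a connected multigraph $\Gamma$, say with $v$ vertices. Let $m_\Gamma$ be the expected product of the matrix entries along its edges. We claim that $n^{v-1}m_\Gamma$ is bounded in both models and that its two values differ by $o(1)$.

Expand the moments at each vertex into cumulants. Each term partitions the half-edges at every vertex into blocks of size at least two. Regard the blocks as the vertices of a new multigraph. The term factorizes over the components of this multigraph. If the components have $k_1,k_2,\dots$ blocks, connectivity of $\Gamma$ gives
$$
v-1\le\sum_a(k_a-1).
$$
The inequality is strict if some component has two blocks at the same vertex of $\Gamma$. We therefore estimate the value of a component with $k$ blocks, multiplied by $n^{k-1}$.

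A component with $k\ge2$ blocks, all of size two, is a cycle. In both models it contributes
$$
n^{k-1}D(nD)^{-k/2}=(n/D)^{k/2-1}=O(1).
$$
For $H$ these are the only components, because the centering cancels a loop paired with itself. A loop of $\Gamma$ must then join two blocks at one vertex, which gives $n^{v-1}m_\Gamma=O(1/n)$. For $\widetilde W$, a loop gives $m_\Gamma=0$.

It remains to bound a component for $\widetilde W$ with $e>k\ge2$ edges. For traceless symmetric $E_1,\dots,E_s$, the joint cumulant of the variables $\langle\psi,E_a\rangle$ is a constant depending on $s$ times the sum of $\operatorname{Tr}(E_1\cdots E_s)$ over cyclic orderings. Each edge contracts indices through the projector
$$
\tfrac12(\delta_{ac}\delta_{bf}+\delta_{af}\delta_{bc})-\tfrac1d\delta_{ab}\delta_{cf}.
$$
Its three terms make the edge a plain ribbon, a twisted ribbon, or a deleted edge. A choice with $r$ deleted edges and $F$ boundary components contributes $O(d^{F-r})$. Restoring an edge changes the number of boundary components by at most one. Euler's formula for the restored, connected ribbon graph thus gives $F-r\le e-k+2$. The contribution of the component is
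$$
O\big(n^{k-1}(nD)^{-e/2}d^{e-k+2}\big)=O\big((\sqrt n/d)^{k-2}n^{(k-e)/2}\big)=o(1).
$$

This proves the claim, so the expected tree sums differ by $o(1)$. Their variances are $O(1/n)$. Indeed, two index tuples with no common index give independent products, and two that meet form a connected multigraph, to which the claim applies.

*Step 2: smooth functions.* The limiting spectrum of $H$ is the standardized Marchenko–Pastur law, or the semicircle if $\gamma=0$. Its free cumulants are $\kappa_1=0$ and $\kappa_a=\gamma^{a/2-1}$ for $a\ge2$, with $0^0=1$. The formulas in Fact 2 then become (8).

Moreover, $\widetilde W=\rho W\rho$ with $\rho=\operatorname{diag}(|g_i|^2/\sqrt{d(d+2)})$. Since $n=O(d^2)$, chi-square concentration gives $\|\rho-\mathrm{Id}\|_{\rm op}\to0$. By Fact 1, $\|\widetilde W-W\|_{\rm op}\to0$. State evolution therefore holds for $W$ when the $f_j$ are smooth, bounded and Lipschitz.

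*Step 3: indicators.* Replace each $\mathbf 1\{z>b\}$ by $\Phi((z-b)/\delta)$. This gives iterates $u^\delta,z^\delta$ with their own parameters (8). These parameters converge to the original ones as $\delta\to0$. This follows by induction from nondegeneracy and the identity $\beta_{j\cdot}=(\operatorname{Cov}Z_{<j})^{-1}\langle Z_{<j}f_j\rangle$.

We show inductively that $|u_j-u_j^\delta|^2/n$ and $|z_j-z_j^\delta|^2/n$ vanish in probability as $n\to\infty$ and then $\delta\to0$. The claim for $u_0,\dots,u_j$ implies it for $z_j$ by Fact 1. To pass to $u_{j+1}$, note that for every $\kappa>0$,
$$
\Big|\mathbf 1\{z>b\}-\Phi\Big(\frac{z^\delta-b}\delta\Big)\Big|\le\mathbf 1\{|z^\delta-b|\le2\kappa\}+\mathbf 1\{|z-z^\delta|>\kappa\}+\bar\Phi(2\kappa/\delta).
$$
Average over coordinates, take the two limits, and let $\kappa\to0$. ∎

**Proof of Theorem 3.1.** Use three groups: the shared samples and the samples private to each pool. Interleave two iterations. In the first, $f_j$ equals $\prod_{l<j}\mathbf 1\{z_l>b_l\}$ on the first pool and $0$ elsewhere. The second is its primed counterpart. Then $\beta$ is block diagonal, and (8) is exactly the construction of Section 3.

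We claim that $|\mathbf 1_{S_j}-u_j|^2=o(n)$ in probability. This is clear for $j=0$. Suppose it holds for $j$. On the support of $u_j$, every earlier $u_l$ equals $1$. By Fact 1, on that support,
$$
W\mathbf 1_{S_j}=z_j+\sum_lK_{jl}+\text{an error of squared norm }o(n).\tag{9}
$$
Since $Z_j$ has no atoms, the set
$$
\Big\{i\in S_j:(W\mathbf 1_{S_j})_i>b_j+\sum_lK_{jl}\Big\}
$$
differs from the support of $u_{j+1}$ in $o(n)$ elements. Both this set and $S_{j+1}$ are top segments of the same ranking, of size $(t_{j+1}+o(1))n$. This proves the claim.

Now (9) at $j=T$, together with (3), gives (5) and convergence of the mean. That mean is $G$, because $\mathbb E[L_T\mathbf 1_{A_T}]=\|L_T\|^2$. The overlap converges to $\langle f_Tf'_T\rangle/\alpha=\omega$. ∎

**Proof of Proposition 4.1.** For $T=1$ we have $L_1=I(\alpha)B_0$ and $\mathbb E[X_1\mid A_1]=I(\alpha)/\sqrt\alpha$. Substitute these into (6).

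For the second statement, let $u_0$ indicate a fixed group of mass $\alpha/2$. Let $u_1$ indicate the samples outside it with $z_0>b$, where $\mathbb P(Z_0>b)=p$. Here $\Delta=(\alpha/2)\mathrm{Id}$, so $Z_1$ is a nonnegative multiple of $Z_0$ plus independent centered noise. Lemma A.1 gives
$$
\frac{u_0^\top Wu_0}n\to0,\qquad\frac{u_1^\top Wu_0}n\to\Big(1-\frac\alpha2\Big)\sqrt{\frac\alpha2}\,I(p),\qquad\lim\frac{u_1^\top Wu_1}n\ge0 .
$$
The support of $u_0+u_1$ has size $(\alpha+o(1))n$ and limiting gain at least $I(p)/(\sqrt2p)$. By Fact 1, correcting its size does not change the limit. ∎

### A.2 Proofs of Theorems 4.2 and 4.3

For standard normal $\zeta$ and $0<r\le1$, put
$$
\mathcal P_rw(x)=\mathbb E\,w\big((x-\sqrt{1-r}\,\zeta)/\sqrt r\big).
$$
These operators preserve order and constants, and $\mathcal P_r\mathcal P_{r'}=\mathcal P_{rr'}$. Define
$$
v_j(x)=\mathbb P(A_j,\,X_j>x),\qquad v_j^+(x)=\mathbb P(A_{j+1},\,X_j>x).
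$$
By (2),
$$
v_0=\bar\Phi,\qquad v_{j+1}=\mathcal P_{q_j}v_j^+,\qquad v_j^+\le\min(v_j,t_{j+1}),\tag{10}
$$
and the last inequality is an equality if $\gamma=0$.

Let $U(x)=xe^{(1-x^2)/2}$ for $x\ge1$, and $U(x)=1$ otherwise. This is the tail function of the density $(x^2-1)e^{(1-x^2)/2}$ on $(1,\infty)$, whose mean is $1+\int_1^\infty U=2$. Let $V(x)=e^{-\max(x,0)^2/2}$, and set
$$
w_t(x)=\begin{cases}\tfrac12\sqrt t\;V(x+\sqrt t),&1/4\le t\le1,\\ t\,U(x+3\sqrt t),&0<t<1/4.\end{cases}
$$

**Lemma A.2.** *(i) $\mathcal P_r\min(U,r)\le rU$.*

*(ii) $w_1\le\bar\Phi$, $w_t\le t$, and $\mathcal P_{t'/t}w_t\ge w_{t'}$ for $t'\le t$.*

*Proof.* We have $\mathcal P_{e^{-s}}w(x)=\mathbb E_xw(Y_s)$, where $Y$ is the diffusion with generator $\mathcal L=\frac12(\partial^2+x\partial)$. The functions $U$ and $V$ are $C^1$ and piecewise $C^2$, with
$$
\mathcal LU=-U\mathbf 1_{x>1},\qquad\mathcal LV=-\tfrac12V\mathbf 1_{x>0}.
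$$
By Itô's formula, $e^sU(Y_s)$ and $e^{s/2}V(Y_s)$ are submartingales. The first is a martingale until the first time $\tau$ at which $Y\le1$. Hence
$$
U(x)=\mathbb E_x\big[e^{s\wedge\tau}U(Y_{s\wedge\tau})\big]\ge\mathbb E_x\min\{1,e^sU(Y_s)\},
$$
which is (i).

The submartingale properties give $\mathcal P_rU\ge rU$ and $\mathcal P_rV\ge\sqrt r\,V$. Also $\mathcal P_r[w(\cdot+a)](x)=(\mathcal P_rw)(x+a\sqrt r)$. This proves the last part of (ii) on each of the two ranges. They join at $t=1/4$ because $V(y)\ge U(y+1)$.

The bound $w_t\le t$ is immediate, as is $w_1(x)\le\bar\Phi(x)$ for $x\le0$. For $x\ge0$, the inequality $\varphi(x)/\bar\Phi(x)\le x+1$ gives $\bar\Phi(x)\ge\frac12e^{-x^2/2-x}\ge w_1(x)$. ∎

For every $\gamma$ we now have
$$
t_j\bar\Phi\le v_j\le t_jU,\qquad\text{and hence}\qquad0\le\mathbb E[X_j\mid A_j]\le2.\tag{11}
$$
The upper bound follows by induction from $\bar\Phi\le U$, (10) and Lemma A.2(i). The lower bound is Harris's inequality: since $M\ge0$, both $\mathbf 1_{A_j}$ and $X_j$ increase with the independent increments of the Brownian motion.

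**Proof of Theorem 4.2.** The upper bound follows from (6), (11), (3) and (1).

For the limit, fix $\kappa\in(0,1/4)$. Assume $q\ge1/2$ and that $\alpha$ is small. Let $m$ be the last index with $t_m\ge\alpha/\kappa$, so that $t_m\le2\alpha/\kappa$. Put
$$
\delta=\alpha^{1/8},\qquad E=\Big\{\sqrt\gamma\max_{j\ge m}|L_j|>\delta\sqrt\alpha\Big\}.
$$
By (1) and (3), $\|L_j-L_l\|\le2|t_j-t_l|^{3/4}$ and $\|L_j\|\le2t_j^{3/4}$. Dudley's bound gives $\mathbb E\max_{j\ge m}|L_j|\le Ct_m^{3/4}$, whatever the number of steps. Gaussian concentration then yields
$$
\mathbb P(E)\le2\exp(-c_{\gamma,\kappa}\,\alpha^{-1/4})=o(\alpha).
$$

For $j\ge m$, choose $l$ with $2t_j\le t_l\le4t_j$. Given $\mathcal F_l$, the variable $X_j$ is Gaussian with variance at least $1/2$. Since $A_j\subset A_l\in\mathcal F_l$,
$$
\mathbb P(A_j,\,|X_j-a|\le\delta)\le5\delta t_j\quad\text{for every }a .
$$

Put $a_j=b_j/\sqrt{t_j}$. On $A_j\setminus E$, the event $A_{j+1}$ occurs if $X_j>a_j+\delta$, and only if $X_j>a_j-\delta$. With $\theta=10\delta+\mathbb P(E)/\alpha=o(1)$, it follows that
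$$
v_j^+(x)\ge\begin{cases}v_j(x)-\mathbb P\big(E\cap (A_j\setminus A_{j+1})\big),&x\ge a_j+\delta,\\(1-\theta)\,t_{j+1},&x<a_j+\delta.\end{cases}
$$
We deduce by induction that, for $j\ge m$,
$$
v_j\ge(1-\theta)\,q\,t_m\,w_{t_j/t_m}-\mathbb P(E\setminus A_j).
$$
The base case follows from (11) and $w_1\le\bar\Phi$. For the inductive step, the first term on the right is at most $(1-\theta)t_{j+1}$. So the same lower bound holds for $v_j^+$, with $A_{j+1}$ in place of $A_j$. Now apply $\mathcal P_{q_j}$ and Lemma A.2(ii).

At $j=T$ we obtain
$$
(1-\theta)\,q\,U(x+3\sqrt\kappa)-\theta\le v_T(x)/\alpha\le U(x).
$$
Since $\kappa$ is arbitrary, $v_T/\alpha\to U$. The bounds (11) give uniform integrability, so
$$
\mathbb E[X_T\mid A_T]\to2.\tag{12}
$$
The second term of $G$ in (6) tends to $0$, so $G\to4$. The last term of (5) is at most $\delta$ in absolute value off $E$, and $\mathbb P(E\mid A_T)\to0$. The score law therefore converges to the law with tail $U(y-2)$. ∎

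**Proof of Theorem 4.3.** Let $\tilde v_j$ be the function for the refined schedule at the original time $t_j$. Between $t_j$ and $t_{j+1}$, the refined schedule truncates only at levels at least $t_{j+1}$. Hence
$$
\mathcal P_{q_j}\min(\tilde v_j,t_{j+1})\le\tilde v_{j+1}\le\mathcal P_{q_j}\tilde v_j .
$$
Since $q\tilde v_j\le t_{j+1}$, induction gives $q\tilde v_j\le v_j\le\tilde v_j$. The right inequality proves monotonicity. The same induction with Lemma A.2(ii) gives $qw_{t_j}\le v_j$.

Let $u$ be either $\tilde v_T/\alpha$ or, when $\alpha<1/4$, $U(\cdot+3\sqrt\alpha)$. In both cases $u$ is a tail function with $u\le U$ and $v_T/\alpha\ge\max(qu,\bar\Phi)$. Choose $a\ge0$ with $\bar\Phi(a)=1-q$. The difference of the two means is
$$
\int(u-v_T/\alpha)\le\int_{-\infty}^{-a}\Phi+(1-q)\int_{-a}^\infty U=I(1-q)+2(1-q).
$$
Doubling gives both quantitative claims. ∎

### A.3 Proof of Theorem 4.4

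We may assume $\alpha_0\ge1/2$. Below, $c$ and $C$ denote positive constants that depend only on $\gamma$ and $\alpha_0$ and may change from line to line.

Put $R_j=B_j-B'_j$, $\eta_j=\|R_j\|^2$ and $d_j=\mathbf 1_{A_j}-\mathbf 1_{A'_j}$. By (4) and symmetry,
$$
\begin{aligned}\mathbb E[R_jR_l]&=2\min(t_j,t_l)-2(1-\epsilon)\mathbb P(A_j\cap A'_l)\\&=2\epsilon\min(t_j,t_l)+(1-\epsilon)\mathbb E[d_jd_l].\end{aligned}\tag{13}
$$
Both sequences of events are nested, so $d_jd_l\ge0$. **All the covariances (13) are therefore positive.** Also $\omega=1-\eta_T/(2\alpha)$. By (3) and (11), the row sums of $M$ are at most $1+2\sqrt\gamma$.

**Proof of (a).** Two standard normals with correlation $\rho$ lie on opposite sides of a given threshold with probability at most $\arccos(\rho)/\pi\le\frac12\sqrt{2-2\rho}$.

Let $\bar\eta_j=\max_{l\le j}\eta_l$, which lies in $[2\epsilon,2]$. For $l\le j$ we have $\|Z_l\|\ge\sqrt\alpha$ and $\|Z_l-Z'_l\|\le C\sqrt{\bar\eta_j}$. A union bound over the thresholds and (13) give
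$$
\bar\eta_{j+1}\le CT\sqrt{\bar\eta_j/\alpha}.
$$
Iterating from $\bar\eta_0=2\epsilon$ proves (a). ∎

For (b), call $\xi$ *odd* if it is a linear combination of the $R_l$ with unit variance. Exchanging the two copies changes its sign.

**Lemma A.3.** *If $\xi$ is odd and $\mu=\mathbb E[\xi\mid A_j]\ge0$, then*
$$
\mathbb P(A_j\cap A'_j)\le2t_je^{-\mu^2/2},\qquad\mathbb E[\xi^4\mid A_j]\le C(1+\mu^4).
$$

*Proof.* The event $A_j$ is a convex set in Gaussian coordinates. By the Brascamp–Lieb variance inequality, $\xi$ has variance at most one under every exponential tilt of the conditional law. Hence $\mathbb E[e^{s(\xi-\mu)}\mid A_j]\le e^{s^2/2}$ for all $s$, which gives the moment bound.

The law of $\xi$ on $A_j\cap A'_j$ is symmetric, so
$$
\mathbb P(A_j\cap A'_j)\le2\,\mathbb P(A_j,\,\xi\le0)\le2t_je^{-\mu^2/2}.\qquad∎
$$

**Lemma A.4 (Disagreement at every scale).** *There is $c_1=c_1(\gamma,\alpha_0)\in(0,1)$ such that, under the hypothesis of (b) with $C_\alpha$ large enough, $\eta_j\ge c_1t_j$ whenever $t_j\le\alpha_0$.*

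*Proof.* Fix $j$. Write $t=t_j$, $p_l=\beta_{jl}$ and $\Pi=\sum_{l<j}p_l$. The weight $p_l$ measures how sensitive survival is to the threshold at step $l$.

*Step 1: the total weight satisfies $\Pi\ge c\sqrt t$.* By (3) and the row-sum bound,
$$
\sqrt t\,\mathbb E[X_j\mid A_j]\le(1+2\sqrt\gamma)\Pi.
$$
Apply (12) to the first $j$ steps. It gives $t^*>0$ and $q^*<1$, depending only on $\gamma$, such that $\mathbb E[X_j\mid A_j]\ge1$ if $t\le t^*$ and $q\ge q^*$. A large $C_\alpha$ ensures $q\ge q^*$.

For $t^*\le t\le\alpha_0$, we use $\|Z_l\|\le1+\sqrt\gamma$ and Gaussian isoperimetry:
$$
\mathbb P(Z_l>b_l-r\text{ for all }l<j)\ge\Phi\Big(\Phi^{-1}(t)+\frac r{1+\sqrt\gamma}\Big),\qquad r\ge0 .
$$
Differentiating at $r=0$ gives $\Pi\ge I(t)/(1+\sqrt\gamma)\ge c$.

*Step 2: each weight is small.* Let $h=(1-\alpha)/T$. The weight $p_l$ is the density of $Z_l$ at $b_l$, times the conditional probability that the other constraints hold. Dropping the later constraints gives $p_l\le\beta_{l+1,l}$.

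The component of $L_{l+1}-L_l$ orthogonal to $B_0,\dots,B_{l-1}$ is $\beta_{l+1,l}(B_l-\mathbb E[B_l\mid\mathcal F_{l-1}])$. The variable in parentheses has variance at least $\alpha h$. By (3) and (1),
$$
p_l\le I(h)/\sqrt{\alpha h}\le C\alpha^{-1/2}T^{-1/3}.
$$

Put $m=\lfloor\Pi/(2\max_l p_l)\rfloor$, so that $m\ge c\alpha T^{1/3}-1$. Working backward from $J_0=\{j\}$, greedily choose intervals of indices
$$
J_m<\dots<J_1<J_0,\qquad\sum_{l\in J_k}p_l\ge2^{-k-1}\Pi\quad(1\le k\le m).
$$
This is possible because the intervals use total weight at most $\Pi/2+m\max_l p_l\le\Pi$.

Let $\bar R_k$ be the $p$-weighted average of $R_l$ over $J_k$, with $\bar R_0=R_j$. Put $s_k=\|\bar R_k\|^2/t$. Then $s_0=\eta_j/t$, and $s_m\ge2\epsilon$ by (13).

*Step 3: amplification.* We show that either $\eta_j\ge t$, or
$$
s_{k-1}\ge c\,2^{-4k/3}s_k^{2/3}\qquad(1\le k\le m).\tag{14}
$$
Fix $k$, and let $\xi=\bar R_k/\|\bar R_k\|$. Oddness, $M\ge\mathrm{Id}$ and positivity in (13) give
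$$
H_l:=\mathbb E[\xi Z_l]=-\mathbb E[\xi Z'_l]\ge\tfrac12\mathbb E[\xi R_l]>0 .
$$
Consequently
$$
a:=\sum_{l\in J_k}p_lH_l\ge2^{-k-2}\Pi\,\|\bar R_k\|\ge c\,2^{-k}t\sqrt{s_k}.\tag{15}
$$
Also $\mu=\mathbb E[\xi\mid A_j]=\sum_lp_lH_l/t$ is positive. If $\mu\ge2$, Lemma A.3 and (13) give $\eta_j\ge t$. Otherwise Lemma A.3 gives $\mathbb E[(1+\xi^4)\mathbf 1_{A_j}]\le Ct$, which we now assume.

Write $Z=Y+\xi H$ and $Z'=Y'-\xi H$. Then $(Y,Y')$ is independent of $\xi$. Define
$$
\theta=\max_{l\in J_k}\frac{b_l-Y_l}{H_l},\qquad\theta^*=\max_{l<j,\ l\notin J_k}\frac{b_l-Y_l}{H_l},\qquad\mathcal E=\{\theta\ge\theta^*\},
$$
with $\max\emptyset=-\infty$. Raising $b_l$ by $rH_l$ for each $l\in J_k$ changes the probability of $A_j$ to $\mathbb E\bar\Phi(\max(\theta+r,\theta^*))$. Taking the right derivative at $r=0$ shows that
$$
a=\mathbb E[\varphi(\theta)\mathbf 1_{\mathcal E}].
$$

Put $Q=\mathbb E[\Phi(\theta)\bar\Phi(\theta)\mathbf 1_{\mathcal E}]$. For all real $x$,
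$$
\varphi(x)\le C(1+|x|)\Phi(x)\bar\Phi(x),\qquad(1+|x|)^4\Phi(x)\bar\Phi(x)\le C\int_x^\infty(1+y^4)\varphi(y)\,dy .
$$
On $\mathcal E$, the event $A_j$ coincides with $\{\xi>\theta\}$. Hölder's inequality therefore gives
$$
a\le CQ^{3/4}\big(\mathbb E[(1+\xi^4)\mathbf 1_{A_j}]\big)^{1/4}\le CQ^{3/4}t^{1/4}.\tag{16}
$$

Let $F$ and $F'$ be the averages of $\mathbf 1_{A_l}$ and $\mathbf 1_{A'_l}$ over $J_{k-1}$, with the weights that define $\bar R_{k-1}$. Each such $A_l$ imposes all the constraints in $J_k$, and only constraints with index below $j$. So $F=\mathbf 1\{\xi>\theta\}$ on $\mathcal E$.

Given $(Y,Y')$, both $F$ and $-F'$ are nondecreasing in $\xi$. Their conditional covariance is thus nonnegative. By (13),
$$
ts_{k-1}\ge(1-\epsilon)\,\mathbb E(F-F')^2\ge\tfrac12\,\mathbb E\operatorname{Var}(F\mid Y,Y')\ge Q/2 .
$$
Together with (15) and (16), this proves (14).

*Step 4: iteration.* Since $\sum_kk(2/3)^k<\infty$, iterating (14) gives
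$$
\log s_0\ge-C+(2/3)^m\log(2\epsilon).
$$
For large $C_\alpha$, the hypothesis on $T$ implies $(3/2)^m\ge\log(1/\epsilon)$. Hence $s_0\ge c_1$. ∎

**Proof of (b).** Lemma A.4 gives $\omega\le1-c_1/2$. This proves the claim for $\alpha$ bounded away from zero. It thus suffices to show $\omega\le2\alpha^c$ for all sufficiently small $\alpha$, and then to decrease $c$. We may assume $q\ge1/2$. Now write $p_l=\beta_{Tl}$.

*Step 1: a lower bound on the weights across scales.* By (2), (11), (3) and (1),
$$
b_l\le\mathbb E[Z_l\mid A_{l+1}]\le2\sqrt{t_l/q_l}+\sqrt\gamma\,\frac{I(t_l)I(t_{l+1})}{t_{l+1}}\le C\sqrt{t_l}.
$$
By Prékopa's theorem, $\mathbb P(Z_l>b_l\text{ for all }l<T)$ is log-concave in the thresholds. Its tangent inequality gives
$$
\log\mathbb P(Z_l>0\text{ for all }l<T)\le\log\alpha+\frac1\alpha\sum_lp_lb_l .
$$
Since $M\ge\mathrm{Id}$, the event on the left occurs whenever the Brownian motion is positive on $[\alpha,1]$. By the arcsine law, that has probability $\arcsin(\sqrt\alpha)/\pi\ge\sqrt\alpha/\pi$. Hence $\sum_lp_l\sqrt{t_l}\ge c\alpha\log(1/\alpha)$ for small $\alpha$.

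The early indices contribute little. Indeed, $\mathbb E[Z_lB_0]\ge t_l$, so
$$
\sum_{t_l>1/2}p_l\le2\,\mathbb E[L_TB_0]\le2\alpha\sqrt{2\log(1/\alpha)}.
$$
For small $\alpha$ we therefore have
$$
\sum_{t_l\le1/2}p_l\sqrt{t_l}\ge c\,\alpha\log(1/\alpha).\tag{17}
$$

*Step 2: the disagreements add up.* Split the indices in (17) into at most $C\log(1/\alpha)$ bins, on each of which $t_l$ varies by a factor at most $1+c_1/4$. For $l\le l'$ in one bin, (13) and Lemma A.4 give
$$
\mathbb E[R_lR_{l'}]\ge\eta_l-2(t_l-t_{l'})\ge\tfrac{c_1}2\sqrt{t_lt_{l'}} .
$$
All other covariances are positive, and $K_{Tl}\ge p_l$. By the Cauchy–Schwarz inequality and (17),
$$
\|L_T-L'_T\|^2\ge\frac{c_1}2\sum_{\text{bins }J}\Big(\sum_{l\in J}p_l\sqrt{t_l}\Big)^2\ge c\,\alpha^2\log(1/\alpha).
$$

Finally, $\xi=(L_T-L'_T)/\|L_T-L'_T\|$ is odd, and
$$
\mathbb E[\xi\mid A_T]=\frac{\mathbb E[\xi L_T]}\alpha=\frac{\|L_T-L'_T\|}{2\alpha}\ge c\sqrt{\log(1/\alpha)} .
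$$
Lemma A.3 now gives $\omega\le2\alpha^c$. ∎
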